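# Sharp Geometric Conditions for Manifold-Preserving Weighted Self-Expression

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted manifold clustering (WMC), introduced by Shinde, Ding, Robinson and Vidal, represents each data point by the others through a distance-weighted Lasso. Their conditions for this representation to be manifold preserving involve a dual vector that depends on the regularization parameter $\lambda$, and the existence of an admissible $\lambda$ was left open. We give conditions in terms of the sampling radius, the reach and the noise level, together with a closed-form $\lambda$. For $n$ random samples with density at least $\rho$ on a $d$-dimensional manifold, we prove that all $n$ representations are manifold preserving with high probability when the other clusters are at distance at least $(1+\varepsilon)(\log n/(\rho V_d n))^{1/d}$, the affine penalty is large enough, and

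$$\lambda\lesssim (n/\log n)^{\min\{2/d,\;3/(2d-1)\}}.$$

Here $V_d$ is the volume of the unit ball. Matching lower bounds on spheres show that the leading constant in the separation and the order of the bound on $\lambda$ are both optimal for this model. On real-analytic manifolds, weighting by a high enough power of the distance removes the upper bound on $\lambda$.

## 1 Introduction

In manifold clustering, the data lie near several low-dimensional manifolds, and the task is to group the points by manifold. Self-expressive methods write each point as a sparse combination of the others and use the coefficients as affinities. For linear subspaces, it is well understood when these coefficients avoid the wrong clusters [2, 4, 5].

For curved manifolds, Elhamifar and Vidal [3] proposed charging each coefficient according to distance. Shinde, Ding, Robinson and Vidal [1] studied the following version, in which a point $y$ is represented by the columns of $X=[x_1,\dots,x_N]$:

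$$\min_c\ \sum_j w_j|c_j|+\frac{\lambda}{2}\Big(\|y-Xc\|^2+\eta\,(1-\mathbf 1^Tc)^2\Big).\tag{WMC}$$

Their default weights are $w_j=\|x_j-y\|$, up to a normalization that we absorb into $\lambda$. Large values of $\lambda$ give accurate reconstructions, but they may also bring in points from other manifolds.

The main results of [1], Lemmas 1 and 3 there, describe an interval of values of $\lambda$ meant to exclude this for noiseless data. To our knowledge, they are the only such results for (WMC) on curved manifolds. They leave three difficulties.

1. The upper endpoint of the interval depends on $\lambda$ itself, and [1, Section 4] asks whether a suitable $\lambda$ exists and has a closed form.
2. The hypotheses require the $d+1$ nearest neighbors to be well spread. For random data, this can fail at a positive fraction of the points, however large the sample.
3. The proof does not check dual feasibility at the remaining samples of the same manifold. As a result, Lemma 1(b) of [1] can fail as stated.

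Appendix B establishes the last two points. We therefore consider the following question.

**Question 1.** *How much separation, and which values of $\lambda$, ensure that (WMC) represents every sample using only samples from its own manifold?*

### 1.1 Contributions

- *Deterministic conditions.* Theorem 1 involves no inradius, dual vector or general-position assumption. It allows adversarial noise, and its constants do not depend on any dimension. Corollary 1 gives a nonempty interval for $\lambda$ in closed form.
- *Random samples.* Theorem 2 covers all samples simultaneously, with the separation and the range of $\lambda$ stated in the abstract.
- *Steeper weights.* Theorem 3 gives manifold preservation for every $\lambda>0$.
- *Sharpness.* Theorem 4 matches the separation in Theorem 2 to a factor $1+o(1)$, and the bound on $\lambda$ to a constant factor.

We use the dual-certificate method of [4, 5], as does [1]. Reading a certificate as a region of space resembles the oracle region of [8]. It also resembles the relation between squared-distance weights and empty Delaunay balls [6, 7]. For distance weights the region is an empty ellipsoid, and our main task is to control its length and direction. Appendix C reviews guarantees for other clustering methods.

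### 1.2 Notations

All norms are Euclidean, and the data lie in $\mathbb R^D$. The point $y$ belongs to the cluster of a manifold $\mathcal M$. The other samples of that cluster are called *own* samples and are indexed by $J$. All remaining samples are *foreign*. We write $z_j=x_j-y$ and assume $z_j\ne0$. The value $\eta=\infty$ stands for the constraint $\mathbf 1^Tc=1$. A set is *$h$-dense* in $S$ if every point of $S$ is within distance $h$ of it. "With high probability" means with probability tending to one.

**Outline.** Section 2 states the sufficient conditions, Section 3 gives the lower bounds, and Section 4 discusses limitations. The proofs are in Appendix A.

## 2 Model and Theoretical Analysis

The weights are $w_j=\|z_j\|$ unless we say otherwise.

### 2.1 Definitions and assumptions

**Definition 1 (Manifold preserving [1]).** A vector $c$ is manifold preserving if $c_j=0$ for all $j\notin J$.

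**Assumption 1.** $\mathcal M$ is a compact smooth submanifold without boundary, of dimension $d\ge1$ and reach at least $\tau$. The point $y$ and the own samples lie in $\mathcal M^\sigma=\{x:\operatorname{dist}(x,\mathcal M)\le\sigma\}$, where $0\le\sigma\le\tau/4$.

No structure is assumed for the foreign samples.

**Definition 2 (Sampling scales).** Let $x_1$ be a nearest own sample, and let $r=\|z_1\|$. Let $h$ be any number such that the own samples are $h$-dense in $\mathcal M^\sigma$. In particular, $r\le h$. Put $\omega=\sigma+h^2/\tau$.

**Definition 3 (Homogenization error).** Let $y^\circ$ be the point of $\mathcal M$ nearest to $y$. For a vector $v$, let $v_T$ and $v_N$ be its tangent and normal components at $y^\circ$. Define

$$t=\frac{(2r+\|y_T\|)\,\|y\|}{\eta+\|y\|^2}.$$

Thus $t=0$ if $\eta=\infty$, or if the data are centered at $y$ before (WMC) is solved. If $\sigma=0$ and $\mathcal M$ lies in a sphere about the origin, as for normalized data, then $t\le r/\sqrt\eta$.

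**Definition 4 (Dual function).** The *restricted problem* is (WMC) with only the columns in $J$. Its dual, over affine functions $f(x)=\langle g,x\rangle+b$, is

$$\max_f\ f(y)-\frac{\|g\|^2+b^2/\eta}{2\lambda}\quad\text{s.t.}\quad |f(x_j)|\le w_j\ \ (j\in J).\tag{2.1}$$

The dual function is the unique maximizer. We write it as $f(x)=a+\langle g,x-y\rangle$.

Unlike the dual direction of [1], this function accounts for every own sample.

### 2.2 Manifold preservation: general geometric conditions

We begin with the standard Lasso certificate.

**Lemma 1.** *The following hold for arbitrary positive weights.*

*(a) If $|f(x_k)|<w_k$ for every foreign sample, then every optimal solution of (WMC) is manifold preserving.*

*(b) If $|f(x_k)|>w_k$ for some foreign sample, then no optimal solution is manifold preserving.*

*(c) All optimal solutions are nonzero if and only if $\lambda>\lambda^l:=\min_j w_j/|\langle x_j,y\rangle+\eta|$, where $\lambda^l=0$ for $\eta=\infty$.*

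For distance weights, the certificate has a simple shape. When $\|g\|<1$, define

$$A=\frac{a}{1-\|g\|^2},\qquad B=\sqrt{aA},\qquad \mathcal E=\{x:\|x-y\|<f(x)\}.$$

**Lemma 2.** *Suppose $\|g\|<1$.*

*(a) $\mathcal E$ is an open ellipsoid with foci $y$ and $y+2Ag$, major semi-axis $A$, and all other semi-axes equal to $B$. It contains no own sample. Its closure lies within distance $B$ of the segment joining the foci.*

*(b) If no foreign sample lies in the closure of $\mathcal E$, then every optimal solution is manifold preserving and nonnegative, and satisfies $\|y-Xc\|<1/\lambda$.*

### 2.3 Manifold preservation: curvature-based geometric conditions

The ellipsoid can be much longer than $h$, because a thin ellipsoid can pass between the samples. The next lemma shows that it nevertheless follows the manifold.

**Lemma 3.** *Let Assumption 1 hold, and suppose $\|g\|<1$.*

*(a) If $t\le1/2$, then $\|g\|\le2t+3\lambda a$.*

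*(b) If $q:=t+\lambda(\sigma+B^2/\tau)\le1/24$, then $A\le\max\{2r,B^2/r\}$, and every point of the focal segment is within distance $40Aq$ of $\mathcal M^\sigma$.*

Continuation in $\lambda$ now eliminates all dual quantities. Let $K=1280$; we have not optimized this constant.

**Theorem 1.** *Let Assumption 1 hold, and suppose*

$$\Theta:=\min\Big\{t+\lambda r,\ \frac hr\,(t+\lambda\omega)\Big\}\le\frac1K.\tag{2.2}$$

*Suppose also that each foreign sample $x$ satisfies*

$$\operatorname{dist}(x,\mathcal M^\sigma)>(1+K\Theta)h\qquad\text{or}\qquad\|x-y\|>8h^2/r.\tag{2.3}$$

*Then every optimal solution of (WMC) is manifold preserving and nonnegative, and satisfies $\|y-Xc\|<1/\lambda$.*

The second alternative in (2.3) allows other manifolds to intersect $\mathcal M$ away from $y$.

**Corollary 1 (Closed-form parameters).** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$. Suppose all foreign samples are farther than $(1+\varepsilon)h$ from $\mathcal M^\sigma$, and $\eta\ge 2Kh(\|y\|+2r)^2/(\varepsilon r)$. Set*

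$$\lambda^u=\frac{\varepsilon}{2K}\max\Big\{\frac1r,\frac{r}{h\omega}\Big\}\ \ge\ \frac{\varepsilon}{2K\sqrt{h\omega}}.\tag{2.4}$$

*Then $(\lambda^l,\lambda^u]$ contains $\varepsilon/(2Kr)$. For each $\lambda$ in this interval, every optimal solution is nonzero and manifold preserving.*

**Remark 1.** Under this separation, $r$ is the distance from $y$ to its nearest neighbor in the whole data set. The choice $\lambda=\varepsilon/(2Kr)$, $\eta=\infty$ therefore requires no knowledge of the labels or of $d,h,\tau,\sigma$.

For $\sigma=0$ and $r\asymp h$, the endpoint $\lambda^u$ has order $\tau/h^2$, the scale suggested by [1, Lemma 3]. For $\sigma=0$ and arbitrary $r$, it has order at least $\sqrt{\tau/h^3}$.

### 2.4 Manifold preservation: random samples

Draw $n$ independent samples from a distribution $\mu$ on $\mathcal M$ whose density with respect to volume is at least $\rho>0$. Define

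$$h_n=\Big(\frac{\log n}{\rho V_d\,n}\Big)^{1/d},\qquad \Lambda_n=\Big(\frac n{\log n}\Big)^{\min\{2/d,\;3/(2d-1)\}}.$$

Each sample in turn plays the role of $y$, and the other $n-1$ are its own samples.

**Theorem 2.** *Let $\mathcal M$ be as in Assumption 1 and let $\varepsilon\in(0,1]$. There is $\kappa=\kappa(\mathcal M,D,\rho,\varepsilon)>0$ such that the following holds with high probability. For every sample $y$, all $\lambda,\eta$ satisfying*

$$\lambda\le\kappa\Lambda_n,\qquad t\,(1+\lambda h_n)\le\kappa,\tag{2.5}$$

*and every set of foreign samples at distance at least $(1+\varepsilon)h_n$ from $\mathcal M$, every optimal solution of (WMC) is manifold preserving and nonnegative, and satisfies $\|y-Xc\|<1/\lambda$.*

**Remark 2.** The foreign samples may be arbitrarily numerous and chosen adversarially. For a finite union of manifolds, possibly of different dimensions, apply the theorem to each manifold.

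The second condition in (2.5) holds for all large $\eta$. For normalized data it holds for every $\eta\ge1$, once the bound on $\lambda$ is reduced by a constant factor, because $t\le2h_n$ and $\Lambda_nh_n^2=O(1)$. The solutions are nonzero whenever $\eta\ge1$ and $\lambda>4h_n/\eta$; see (A.6).

### 2.5 Manifold preservation: steeper weights

The upper bound on $\lambda$ can be removed by changing the weights.

**Theorem 3.** *Let Assumption 1 hold with $\sigma=0$, and let $\mathcal M$ be connected and real-analytic. There is an integer $k=k(\mathcal M)\ge1$ such that, for each $p>k$, there are constants $C,h_0>0$ with the following property.*

*Let $w_j=\|z_j\|^p$ and $h\le h_0$, and suppose all foreign samples are at distance at least $Ch^{(p-k)/(p-1)}$ from $y$. Then every optimal solution is manifold preserving, for all $\lambda>0$ and all $\eta\in[1,\infty]$.*

The constants depend only on $\mathcal M$ and $p$. For a round sphere, the proof gives $k=2$.

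## 3 Sharpness Results

We return to distance weights. Let $\mathbb S^d\subset\mathbb R^{d+1}$ be the unit sphere. We say that (WMC) *fails at $y$* if none of its optimal solutions is manifold preserving. In parts (b) and (c) below, each of the two spheres carries $n$ uniform samples, all independent, and $\rho=1/\operatorname{vol}(\mathbb S^d)$.

**Theorem 4.** *The following hold simultaneously for all $\eta\in[1,\infty]$.*

*(a) Let $d\ge2$ and let $h$ be small enough. There are $y\in\mathbb S^d$, own samples that are $h$-dense in $\mathbb S^d$, and foreign samples on $2\mathbb S^d$, such that (WMC) fails at $y$ for every $\lambda\ge200h^{-3/2}$.*

*(b) Let the manifolds be $\mathbb S^d$ and $2\mathbb S^d$, with $d\ge1$. There is $C_d$ such that, with high probability, (WMC) fails at some sample for every $\lambda\ge C_d\Lambda_n$.*

*(c) Fix $\varepsilon\in(0,1)$. Let the manifolds be $\mathbb S^d\times\{0\}$ and $\mathbb S^d\times\{\delta\}$, where $0<\delta\le(1-\varepsilon)h_n$. With high probability, (WMC) fails at some sample for every $\lambda\ge1$.*

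Part (a) matches the noiseless uniform bound in (2.4). Parts (b) and (c) match Theorem 2. The failures in (a) and (b) occur even though the manifolds are at distance one. By Theorem 3, cubic weights avoid both for every $\lambda$.

**Remark 3.** The two exponents in $\Lambda_n$ have different causes. The exponent $2/d$ comes from isolated samples, whose convex reconstructions have a normal error of order $h_n^2$.

The exponent $3/(2d-1)$ comes from close pairs. If $y$ has a neighbor at a very small distance $r$ and $\lambda\gtrsim1/r$, the model seeks a second sample in almost exactly the opposite direction. Curvature confines the suitable own samples to a strip of length $O(r^{1/3})$ and width $O(r^{2/3})$. This strip has volume $O(r^{(2d-1)/3})$, and if it is empty, a foreign sample is used. For $d\ge3$, this happens polynomially before $\lambda$ reaches $h_n^{-2}$.

## 4 Discussion

We have determined the separation threshold and the order of the largest $\lambda$ that can be guaranteed for distance-weighted (WMC) on random samples. Corollary 1 supplies the closed-form parameter sought in [1], under conditions that replace those of [1].

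Like [1], we prove the absence of false connections. We do not prove that each cluster is connected in the affinity graph. The lower bounds concern this model and are not information-theoretic. We do not claim that the dependence on $\sigma$ or $\eta$ is optimal. Sharp conditions for the exponential weights tested in [1] remain open.

## A Proofs

### A.1 Duality and proof of Lemma 1

The restricted problem is equivalent to a feasible convex quadratic program, and its minimum is attained. Strong duality therefore holds. Strict concavity in $g$ makes the optimal $g$ in (2.1) unique. For $\eta<\infty$ the same applies to $b$. For $\eta=\infty$, the optimal value determines $a$.

Let $c$ solve the restricted problem, and put $s=\sum_jc_j$ and $v=\sum_jc_jz_j$. The optimality conditions give $b=\lambda\eta(1-s)$ when $\eta<\infty$, and $s=1$ when $\eta=\infty$. They also give

$$g=\lambda(y-Xc)=\frac b\eta\,y-\lambda v,\qquad f(x_j)=w_j\operatorname{sgn}(c_j)\ \text{ if }c_j\neq0.\tag{A.1}$$

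Since $f(y)=\sum_jc_jf(x_j)+\langle g,y-Xc\rangle+b(1-s)$, we obtain

$$a=\sum_jw_j|c_j|+\frac{\|g\|^2+b^2/\eta}{\lambda}>0.\tag{A.2}$$

The inequality is strict because $c=0$ forces $\eta<\infty$ and $b=\lambda\eta$. Feasibility at $x_1$ gives

$$a\le w_1+r\|g\|.\tag{A.3}$$

By (A.2) and (A.3), the pair $(a,g)$ is bounded when $\lambda$ is bounded, and $g\to0$ as $\lambda\to0$. The feasible set of (2.1) does not depend on $\lambda$, so limits of maximizers are maximizers. By uniqueness, $(a,g)$ is continuous in $\lambda>0$.

*Proof of Lemma 1.* (a) The restricted solution, extended by zeros, and $f$ satisfy the optimality conditions of the full problem. Complementary slackness forces every optimal solution to vanish wherever $|f(x_k)|<w_k$.

(b) If some optimal solution is manifold preserving, the full and restricted problems have the same value. The full dual optimizer is then optimal for (2.1), so it equals $f$. Hence $f$ satisfies all foreign constraints.

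(c) For $\eta<\infty$, the subgradient condition at zero is $\lambda|\langle x_j,y\rangle+\eta|\le w_j$ for all $j$. For $\eta=\infty$, zero is infeasible. ∎

### A.2 Proof of Lemma 2

Write $z=x-y$. Since $a>0$ and $\|g\|<1$, we have $f(x)>-\|z\|$ everywhere. In particular, (A.1) shows that restricted solutions are nonnegative.

It also follows that $x\in\mathcal E$ if and only if $\|z\|^2<(a+\langle g,z\rangle)^2$. Split $z$ into its coordinate $z_\parallel$ along $g$ and its orthogonal part $z_\perp$, using any axis if $g=0$. Completing the square turns the inequality into

$$\frac{(z_\parallel-A\|g\|)^2}{A^2}+\frac{\|z_\perp\|^2}{B^2}<1.$$

Here $a\le B\le A$ and $A^2=B^2+A^2\|g\|^2$, which identifies the axes and foci. Dual feasibility excludes own samples from $\mathcal E$.

A point of the closure that projects onto the axis between the foci is within $B$ of the focal segment. A point of the closure with $z_\parallel\le0$ satisfies $\|z\|\le a\le B$, and the other end is symmetric. This proves (a). Part (b) follows from Lemma 1(a) and (A.1). ∎

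### A.3 Proof of Lemma 3

We use two standard consequences of the reach bound. For $x\in\mathcal M$ and $u$ tangent at $y^\circ$,

$$\|(x-y^\circ)_N\|\le\frac{\|x-y^\circ\|^2}{2\tau},\qquad \operatorname{dist}(y^\circ+u,\mathcal M)\le\frac{\|u\|^2}{2\tau}.\tag{A.4}$$

The first is [9, Theorem 4.18]. The second follows by Taylor expansion along a geodesic, whose curvature is at most $1/\tau$ [10, Proposition 6.1].

We have $c\ge0$. By (A.2) and (A.3),

$$\|v\|\le\sum_jc_j\|z_j\|\le a\le2r,\qquad s\le a/r\le2.$$

**Bounding the effect of homogenization.** Put $\xi=(b/\eta)y$, so that $g=\xi-\lambda v$. Substituting this into $a=\langle g,y\rangle+b$ gives

$$\xi=\frac{a+\lambda\langle v,y\rangle}{\eta+\|y\|^2}\,y.$$

Now $\lambda\|v\|\le1+\|\xi\|$ and $|\langle v,y\rangle|\le\|v\|\|y_T\|+\|v_N\|\|y\|$. Hence $\|\xi\|\le t(1+\|\xi\|)+\lambda\|v_N\|$. For $t\le1/2$, this yields

$$\|\xi\|\le2t+2\lambda\|v_N\|.\tag{A.5}$$

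Thus $\|g\|\le\|\xi\|+\lambda\|v\|\le2t+3\lambda a$, which proves (a).

**Bounding the normal component.** By (A.4) and $\sigma\le\tau/4$, each own sample satisfies

$$\|(z_j)_N\|\le2\sigma+\frac{(\|z_j\|+2\sigma)^2}{2\tau}\le3\sigma+\frac{\|z_j\|^2}{\tau}.$$

Samples with $c_j>0$ lie on the boundary of $\mathcal E$, so they have $\|z_j\|\le2A$. Therefore

$$\|v_N\|\le6\sigma+2Aa/\tau=6\sigma+2B^2/\tau.$$

For $q\le1/24$, we conclude that

$$\lambda\|v_N\|\le6(q-t),\qquad\|\xi\|\le12q\le\tfrac12,\qquad\lambda\|v\|\le\tfrac32.$$

**Locating the focal segment.** Let $0\le\alpha\le2A$ and $u=-\alpha\lambda v_T$. Then $\|u\|^2\le4A^2\cdot\frac32\cdot\lambda a=6A\lambda B^2$, and

$$y+\alpha g=(y^\circ+u)+(y-y^\circ)+\alpha(\xi-\lambda v_N).$$

Since $\|y-y^\circ\|\le\sigma$, (A.4) bounds the distance of this point from $\mathcal M^\sigma$ by $3Aq+2A\cdot18q\le40Aq$.

**Bounding $A$.** If $a>r$, then $A=B^2/a\le B^2/r$. If $a\le r$, then (A.1) gives $\langle g,v\rangle=\sum_jc_j(\|z_j\|-a)\ge0$. Hence $\|g\|^2\le\langle g,\xi\rangle$, so $\|g\|\le1/2$ and $A\le2r$. ∎

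### A.4 Proofs of Theorem 1 and Corollary 1

**Continuation.** We let the parameter $\lambda'$ range over $(0,\lambda]$, with the data and $\eta$ fixed. Consider finitely many strict inequalities that are continuous in $(\lambda',a,g)$ on $\{\|g\|<1\}$. Let $I$ be the set of $\lambda'$ at which $\|g\|<1$ and these inequalities hold. Suppose that:

1. $I$ contains all sufficiently small $\lambda'$;
2. on $I$, the inequalities hold with a uniform margin and $A$ is uniformly bounded.

Then $I=(0,\lambda]$. Indeed, $I$ is nonempty and relatively open. At a positive limit point of $I$ we have $a>0$, so the identity $1-\|g\|^2=a/A$ keeps $\|g\|$ below one. The margin preserves the other inequalities, so $I$ is also relatively closed.

*Proof of Theorem 1.* By Lemma 2, it suffices to show that $\|g\|<1$ and that the closure of $\mathcal E$ lies both within $(1+K\Theta)h$ of $\mathcal M^\sigma$ and within $8h^2/r$ of $y$.

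*Case 1: $\Theta=t+\lambda r$.* At any $\lambda'\le\lambda$ with $\|g\|<1$, Lemma 3(a) and $a\le2r$ give $\|g\|\le6\Theta<1/2$. Since $g$ is continuous and tends to zero with $\lambda'$, this bound holds at $\lambda$. Every point of the closure of $\mathcal E$ is then within

$$\frac a{1-\|g\|}\le r\,\frac{1+6\Theta}{1-6\Theta}\le(1+24\Theta)r$$

of $y$. As $y\in\mathcal M^\sigma$ and $r\le h$, both required bounds follow.

*Case 2: $\Theta=(h/r)(t+\lambda\omega)$.* Apply continuation to the inequality $B<2h$. It holds for small $\lambda'$, because $g\to0$ and $a\le r(1+\|g\|)$.

On $I$ we have $q\le4\Theta r/h\le1/24$. Lemma 3(b) gives $A\le4h^2/r$, and it places the focal segment within

$$\Delta:=40Aq\le640\,\Theta h\le h/2$$

of $\mathcal M^\sigma$. Some own sample is therefore within $h+\Delta$ of the center of $\mathcal E$. The open ball of radius $B$ about that center contains no own sample, so $B\le h+\Delta\le3h/2$.

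This is the required margin, and so $\lambda\in I$. The closure of $\mathcal E$ lies within $B+\Delta\le(1+K\Theta)h$ of $\mathcal M^\sigma$, and within $2A\le8h^2/r$ of $y$. ∎

*Proof of Corollary 1.* The bound on $\eta$ gives $t\le\varepsilon r/(2Kh)$. For $\lambda\le\lambda^u$, one of the two terms in (2.2) is thus at most $\varepsilon/K$, and Theorem 1 applies.

Since $\langle x_1,y\rangle\ge\|y\|^2-r\|y\|\ge-r^2/4$, we have

$$\lambda^l\le2r/\eta\qquad\text{whenever }\eta\ge r^2.\tag{A.6}$$

Here this gives $\lambda^l\le\varepsilon/(4Kh)<\varepsilon/(2Kr)$. The inequality in (2.4) holds because a maximum is at least the geometric mean. ∎

### A.5 Proof of Theorem 2

Write $h=h_n$. Constants $C$ depend only on $\mathcal M,D,\rho$. Uniformly in $x\in\mathcal M$, the ball of radius $\ell$ about $x$ has $\mu$-mass at least $(1-o(1))\rho V_d\ell^d$ as $\ell\to0$.

**Two sampling events.** With high probability, the following hold for every choice of the sample $y$.

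- (S1) The own samples are $(1+\varepsilon/2)h$-dense in $\mathcal M$.
- (S2) Every open ellipsoid that contains no own sample has mass at most $Ch^d$.

For (S1), take an $\varepsilon h/4$-net of $\mathcal M$ with $O(n/\log n)$ points. For large $n$, the ball of radius $(1+\varepsilon/4)h$ about a net point has mass at least $(1+\varepsilon/5)\log n/n$. It contains fewer than two samples with probability $O(n^{-1-\varepsilon/5}\log n)$. A union bound gives (S1).

For (S2), we use the $\varepsilon$-net theorem [11]. For a class of finite VC dimension, $n-1$ independent samples meet every member of mass at least $C\log n/n$ with probability at least $1-n^{-2}$, where $C$ depends only on that dimension. Ellipsoids are sublevel sets of quadratic polynomials, so their VC dimension is bounded in terms of $D$. A union bound over $y$ gives (S2).

**Continuation.** Fix $y,\lambda,\eta$ satisfying (2.5). Apply continuation to

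$$B<2h,\qquad Q:=\frac{Aq}{B}=t\,\frac AB+\frac{\lambda'AB}{\tau}<\frac1{160}.$$

For $\kappa<1/160$, these hold at small $\lambda'$, since $r\le3h/2$, $A/B\to1$ and $q\to t$. Now let $\lambda'\in I$. Since $q\le Q$, Lemma 3 applies, and the focal segment lies within $\Delta=40QB<B/4$ of $\mathcal M$.

**Bounding the semi-axes.** Put $F=A\|g\|$. We have $A\le B+F$, and Lemma 3(a) gives $F\le2tA+3\lambda'B^2$. As $t\le1/4$,

$$A\le2B+6\lambda'B^2.\tag{A.7}$$

In particular, $A$ is bounded on $I$.

The ellipsoid contains its focal segment and the open ball of radius $B$ about its center. By convexity, it contains the open ball of radius $B/2$ about each point in the middle half of the focal segment. That half has length $F$. We can thus choose $\lfloor F/B\rfloor+1\ge A/(2B)$ such balls that are disjoint.

Each of these contains a ball of radius $B/4$ centered on $\mathcal M$. Hence $\mu(\mathcal E)\ge AB^{d-1}/C$, and (S2) gives

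$$AB^{d-1}\le Ch^d.\tag{A.8}$$

**Bounding $Q$.** By (A.7), $tA/B\le t(2+12\lambda h)\le12\kappa$. For the second term of $Q$, there are three cases.

- If $\lambda'B\le1$, then $A\le8B$, so $\lambda'AB\le16h$.
- If $d=1$, then (A.8) gives $\lambda'AB\le\lambda A^2\le C\lambda h^2\le C\kappa$.
- If $d\ge2$ and $\lambda'B>1$, then (A.7) gives $A/B^2\le8\lambda'$. With (A.8),

$$\lambda'AB=\lambda'\,(AB^{d-1})^{\frac3{d+1}}\Big(\frac A{B^2}\Big)^{\frac{d-2}{d+1}}\le C\big(\lambda^{2d-1}h^{3d}\big)^{\frac1{d+1}}\le C\kappa.$$

For small $\kappa$ and large $n$, we obtain $Q\le\varepsilon/400$, and so $\Delta\le\varepsilon h/5$. The ball of radius $B$ about the center of $\mathcal E$ contains no own sample, so (S1) gives $B\le(1+\varepsilon/2)h+\Delta\le1.7h$.

Both inequalities therefore hold with a margin, and $\lambda\in I$. The closure of $\mathcal E$ lies within $B+\Delta\le(1+0.9\varepsilon)h$ of $\mathcal M$. Lemma 2 completes the proof. ∎

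### A.6 Proof of Theorem 3

We use the norming-set argument of scattered data approximation [13]. See [14] for its connection with power-weighted $\ell_1$ minimization, and [15] for related local reproductions.

**Finite order of contact.** Let $U=\operatorname{span}(\mathcal M-\mathcal M)$. For $y\in\mathcal M$ and a unit vector $e\in U$, the analytic function $\langle e,\cdot-y\rangle$ is not identically zero on the connected manifold $\mathcal M$. It therefore vanishes to finite order at $y$.

Having a nonzero derivative of order at most $k$ is an open condition on $(y,e)$. By compactness, one $k$ works for all such pairs. Moreover, the degree-$k$ Taylor polynomials of $u\mapsto\langle e,\exp_yu-y\rangle$ are uniformly bounded away from zero in norm.

Let $g_U$ be the projection of $g$ onto $U$, and let $P$ be the degree-$k$ Taylor polynomial of $f\circ\exp_y$. Equivalence of norms on polynomials, together with scaling, gives for $\ell\le1$

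$$a+\|g_U\|\ell^k\le C\sup_{\|u\|\le\ell}|P(u)|,\qquad \sup_{\|u\|\le\ell}\|\nabla P(u)\|\le\frac{C_0}{\ell}\sup_{\|u\|\le\ell}|P(u)|,$$

where $C_0\ge1$. On this ball, the Taylor remainder is at most $C\|g_U\|\ell^{k+1}$.

**Bounding the dual function.** Take $\ell=8C_0h$. For small $h$, the map $\exp_y^{-1}$ is 2-Lipschitz in the Euclidean distance on the relevant neighborhood of $y$. The preimages of own samples that lie in the ball $\|u\|\le\ell$ are therefore $4h$-dense in it. At one of them, $|P|$ is at least half its supremum.

Dual feasibility gives $|f|\le\ell^p$ at that sample. Thus

$$a+\|g_U\|\ell^k\le C\ell^p+C\|g_U\|\ell^{k+1}.$$

For small $h$, we conclude that $a\le Ch^p$ and $\|g_U\|\le Ch^{p-k}$.

Let $y_\perp$ be the component of $y$ orthogonal to $U$. Since $v\in U$, (A.1) gives $g-g_U=(b/\eta)y_\perp$. Hence

$$a=\langle g_U,y\rangle+b\,(1+\|y_\perp\|^2/\eta),$$

so $|b|\le a+\|g_U\|\|y\|$. As $\eta\ge1$, it follows that $\|g\|\le Ch^{p-k}$, uniformly in $\lambda$.

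A foreign sample at distance $R$ from $y$ therefore has $|f|\le Ch^p+Ch^{p-k}R$. This is less than $R^p$ when $R\ge C'h^{(p-k)/(p-1)}$ with $C'$ large, because then also $R\ge C'h$. Lemma 1(a) applies. ∎

### A.7 Proof of Theorem 4

Throughout, $\lambda,\eta\ge1$. By (A.2),

$$a\ge rs+(1-s)^2\ge r-r^2/4.\tag{A.9}$$

For nearby points $y,x'\in\mathbb S^d$, define the strip

$$\mathcal R_\ell(y,x')=\big\{x\in\mathbb S^d:\ \|x-y\|\le3\ell^{1/3},\ \operatorname{dist}(x,\operatorname{span}\{y,x'\})\le4\ell^{2/3}\big\}.$$

It increases with $\ell$, and its volume is $O(\ell^{(2d-1)/3})$.

**Proposition 1.** *Let $y$ and the own samples lie on $\mathbb S^d$, with $r\le1/20$. Let the foreign samples be $\sqrt r/2$-dense in $2\mathbb S^d$. Then (WMC) fails at $y$ in each of the following cases:*

*(i) $\lambda r^2\ge8$;*

*(ii) $\lambda r\ge2$, and $x_1$ is the only own sample in $\mathcal R_r(y,x_1)$.*

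*Proof.* We first show that $\|g\|\ge1-r/12$. We may suppose that $\|g\|<1$, so $c\ge0$. On the sphere, $z=x-y$ satisfies $\langle z,y\rangle=-\|z\|^2/2$.

In case (i), $b=a-\langle g,y\rangle$ lies in $(-1,2)$, so $s=1-b/(\lambda\eta)\ge1/2$. By (A.1),

$$2>\langle g,y\rangle-\frac b\eta=\frac\lambda2\sum_jc_j\|z_j\|^2\ge\frac{\lambda r^2}4\ge2.$$

This contradiction shows that $\|g\|\ge1$ in this case.

In case (ii), put $u=z_1/r$ and $f_0(x)=2r-\langle u,x-y\rangle$. We claim that $f_0$ is feasible for (2.1). The lower constraints are immediate, and $f_0(x_1)=r$.

Suppose $x\in\mathbb S^d$ has $f_0(x)>R:=\|z\|$. Then

$$\|z+Ru\|^2=2R(R+\langle u,z\rangle)\le4rR,\qquad |\langle z+Ru,y\rangle|=\frac{R^2+Rr}2\ge\frac{R^2}2.$$

Thus $R^3\le16r$ and $\|z+Ru\|\le4r^{2/3}$. Since $y-Ru\in\operatorname{span}\{y,x_1\}$, we get $x\in\mathcal R_r(y,x_1)$. This proves the claim.

Let $\psi(\gamma)=r(1+\gamma)-\gamma^2/(2\lambda)$. The constant term of $f_0$ is $3r/2$, so its dual value is at least $\psi(1)-9r^2/(8\lambda)$. By (A.3), the optimal value is at most $\psi(\|g\|)$. Since $\psi'\ge r/2$ on $[0,1]$,

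$$1-\|g\|\le\frac{9r}{4\lambda}\le\frac{9r^2}8\le\frac r{12}.$$

In both cases, let $e=g/\|g\|$. The ray from $y$ in direction $e$ meets $2\mathbb S^d$ at a distance between 1 and 3. Take a foreign sample $x=y+z$ within $\sqrt r/2$ of that point. Then $1/2\le\langle e,z\rangle\le4$, and

$$\|z\|-\langle e,z\rangle=\frac{\|z\|^2-\langle e,z\rangle^2}{\|z\|+\langle e,z\rangle}\le\frac r4.$$

By (A.9), $f(x)\ge3r/4+\langle e,z\rangle-r/3>\|z\|$. Lemma 1(b) applies. ∎

**Part (a).** Put $r=(h/20)^{3/2}$, and choose $y,x_1\in\mathbb S^d$ at distance $r$. Choose the remaining own samples farther than $h/5=4r^{2/3}$ from $\operatorname{span}\{y,x_1\}$. Since $d\ge2$, a finite such set can be $h$-dense in $\mathbb S^d$. Choose foreign samples that are $\sqrt r/2$-dense in $2\mathbb S^d$. Proposition 1(ii) applies, because $2/r\le200h^{-3/2}$.

**Isolated samples.** For fixed $\varepsilon'\in(0,1)$, with high probability some sample has $r\ge(1-\varepsilon')h_n$. This is classical [12], and we include the short argument.

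Let $Y$ count such samples. Let $m=(1+o(1))(1-\varepsilon')^d\log n/n$ be the mass of a cap of radius $(1-\varepsilon')h_n$. Then $\mathbb EY=n(1-m)^{n-1}$ grows at least as a positive power of $n$.

Distinguishing disjoint from overlapping caps, two given samples are both counted with probability at most $(1-2m)^{n-2}+O(m)(1-m)^{n-2}$. Hence

$$\mathbb EY^2\le(1+o(1))(\mathbb EY)^2+O(\log n)\,\mathbb EY,$$

and Chebyshev's inequality gives $Y>0$ with high probability.

By (S1), we may also assume below that $r\le2h_n$ at every sample of the first sphere, and that the samples on each sphere are $O(h_n)$-dense in it.

**Part (b) for $d\le2$.** Choose $y$ with $r\ge h_n/2$. Since $h_n=o(\sqrt r)$, Proposition 1(i) applies for all $\lambda\ge32h_n^{-2}$. This bound is a constant multiple of $\Lambda_n$.

**Part (b) for $d\ge3$.** Label the samples on $\mathbb S^d$ as $p_1,\dots,p_n$. Put $\ell=\beta/\Lambda_n$. By symmetry, all strips $\mathcal R_\ell$ have the same mass $m$, and $m\le C\beta^{(2d-1)/3}\log n/n$. Fix $\beta>0$ so small that $(1-m)^n\ge n^{-1/10}$ for large $n$.

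For $i<j$, let $G_{ij}$ be the event that $\ell/2\le\|p_i-p_j\|\le\ell$ and that no third sample lies in $\mathcal R_\ell(p_i,p_j)$. The distance condition has probability $\pi_n\asymp\ell^d$, and $\mathbb P(G_{ij})=\pi_n(1-m)^{n-2}$. Let $Y$ count the events that occur. Then

$$\mathbb EY\gtrsim n^{2-\frac{3d}{2d-1}-\frac1{10}}\ge n^{1/10}.$$

The strip $\mathcal R_\ell(p_i,p_j)$ contains the cap of radius $2\ell$ about $p_i$. Two events that share exactly one index are therefore incompatible.

For four distinct indices $i,j,i',j'$, the two strips are disjoint unless $\|p_i-p_{i'}\|\le6\ell^{1/3}$. This exception has probability $O(\ell^{d/3})=O(n^{-1/2})$. By rotational invariance, it is independent of the two distance conditions. Thus

$$\mathbb P(G_{ij}\cap G_{i'j'})\le\pi_n^2\big[(1-2m)^{n-4}+O(n^{-1/2})\big]\le(1+o(1))\,\mathbb P(G_{12})^2.$$

Chebyshev's inequality shows that some $G_{ij}$ occurs with high probability.

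On that event, take $y=p_i$. Its nearest own sample is $p_j$, and $r\in[\ell/2,\ell]$. Also $\sqrt r\asymp h_n^{3d/(4d-2)}$, so $h_n=o(\sqrt r)$ because $d\ge3$. Proposition 1(ii) applies for all $\lambda\ge4/\ell=(4/\beta)\Lambda_n$.

**Part (c).** Using only the samples on $\mathbb S^d\times\{0\}$, choose $y$ with $r\ge(1-\varepsilon/4)h_n$. For large $n$, (A.9) gives $a\ge(1-\varepsilon/2)h_n$.

By (A.1), the last coordinate of $g$ is zero. Dual feasibility gives $|\langle g,x_j-x_{j'}\rangle|\le4$ for all own samples. If $g\ne0$, choosing these samples near $\pm g/\|g\|$ shows that $\|g\|\le3$.

The foreign samples are independent of $y$. With high probability, one of them, say $x$, lies within $\varepsilon h_n/10$ of the point directly above $y$. Then

$$f(x)\ge(1-0.8\varepsilon)h_n>(1-0.9\varepsilon)h_n\ge\|x-y\|.$$

This holds for all $\lambda,\eta\ge1$, and Lemma 1(b) applies. ∎

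## B Comparison with the Conditions of Shinde et al.

Write $\bar x=(x,\sqrt\eta)$. In [1], the dual direction is computed from only the $d+1$ nearest own samples. Let $\hat\nu$ be its normalized projection onto the span of their homogenizations. Let $r^W$ be the inradius of the convex hull of the corresponding points $\pm\bar x_j/w_j$. The hypothesis $\gamma^W>0$, common to Lemmas 1 and 3 of [1], says that

$$|\langle\bar x_k,\hat\nu\rangle|<w_kr^W\quad\text{for every foreign sample}.\tag{B.1}$$

**The hypothesis can fail at a positive fraction of points.** Take uniform samples on $\mathbb S^d$ and $2\mathbb S^d$, with fixed $\eta\ge1$. For any unit vector $\hat\nu$, the largest left side of (B.1) is at least $1-o(1)$, while $w_k\le3$. So (B.1) requires $r^W>1/3-o(1)$.

Let $x_1,x_2$ be the two nearest own samples. The point $(\bar x_1-\bar x_2)/(w_1+w_2)$ lies on the relative boundary of the convex hull above. Hence $r^W\le\|x_1-x_2\|/(w_1+w_2)$.

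This ratio is scale invariant. By the local Poisson limit of the sample, it is below $1/4$ with probability bounded away from zero. Theorem 2, in contrast, covers every point of this data set.

**The omitted dual constraints matter.** Take $y=0\in\mathbb R^3$, $\eta=1$ and distance weights. Let the own samples be $(3,\pm4,0)$, $(4,0,0)$ and $(-6,0,0)$, which lie on a plane. Let the foreign samples be $(32/9,i,1)$ for $i=-1,0,1$, which lie on a line. Write $x^{(1)}$ for the first coordinate.

The barycentric coordinates of $y$ with respect to its three nearest own samples are $(2,2,-3)$. As $\lambda\to\infty$, the dual function of those three samples therefore tends to $32-9x^{(1)}$, which vanishes at every foreign sample. So (B.1) holds for large $\lambda$.

The point $y$ lies in the affine hull of these three samples, so the upper endpoint in [1, Lemma 1] is infinite. That lemma thus asserts manifold preservation for all large $\lambda$.

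Now consider the dual function of all four own samples. By symmetry, it depends only on $x^{(1)}$. Feasibility at $(4,0,0)$ and $(-6,0,0)$ gives $a\le24/5$, with equality only for $(24-x^{(1)})/5$. This function is feasible, so it is the limit as $\lambda\to\infty$.

Its value at $(32/9,0,1)$ is $184/45>4$, whereas that sample has weight less than 4. By our Lemma 1(b), no optimal solution is manifold preserving for large $\lambda$. None of our proofs relies on the lemmas of [1].

## C Review of Related Guarantees

**Neighborhood graphs.** Arias-Castro [16] analyzes clustering by pairwise distances, with separation on the scale of the sampling radius. Kinger, Dyballa and Zucker [18] give upper and lower thresholds on the ratio of separation to fill distance for mutual nearest-neighbor graphs, with a gap between the two constants. For (WMC), Theorems 2 and 4(c) give matching constants.

**Higher-order affinities.** Local linear approximations can separate smooth manifolds at smaller distances than pairwise methods [17]. Simplex paths [19] and angle-constrained graph Laplacians [20] treat intersecting manifolds. These results concern other algorithms and do not describe the support of solutions to (WMC).

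**Locality-regularized coding.** The works [6, 7] use squared-distance weights and constrain the coefficients to the simplex. They identify the support with a Delaunay simplex in the ambient space. They do not give conditions on separation and reach for several manifolds.
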